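\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\G}{\mathsf{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\calclayout

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Sharp rates for Neumann-Neumann methods on metric graphs]{Sharp convergence rates for Neumann-Neumann domain decomposition on metric graphs}
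\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine the worst-case convergence rate of a suitably weighted Neumann-Neumann method for $-(cu')'+pu=f$ on finite metric graphs, where $c$ and $p$ are measurable and lie between positive constants. For every graph and every decomposition we construct diagonal weights for which the condition number is at most $\coth^2\sigma$ and $k$ conjugate gradient steps reduce the energy error by the factor $1/\cosh(2k\sigma)$ or better. Here $\sigma$ is the least Agmon distance between interface vertices, or a discrete analogue of it, which for linear finite elements we bound from below independently of the mesh. The size of the graph, its degrees and the number of subgraphs do not enter. No one-level method has a smaller worst-case error after $k$ steps, for any $k$. For the continuous problem, and for linear elements under a mild resolution condition, we also give a balancing method with an explicit bound that does not depend on $p$.
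\end{abstract}

\maketitle

\section{Introduction}
Diffusion and wave phenomena in thin branching structures are commonly modelled by differential equations on metric graphs \cite{BK}. Recent computations involve networks with millions of edges \cite{Holden}, so it matters how the speed of a solver depends on the network, and not only on the mesh.

Let $\G=(\mathsf V,\mathsf E)$ be a finite connected graph without loops, in which each edge $\ee$ is identified with an interval of length $\ell_\ee\in(0,\infty)$. We write $d_\vv$ for the degree of a vertex $\vv$. We look for a continuous function $u$ on $\G$ such that
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
-(c_\ee u_\ee')'+p_\ee u_\ee&=f_\ee&&\text{in }(0,\ell_\ee),\ \ee\in\mathsf E,\\
\textstyle\sum_{\ee\ni\vv}(c_\ee u_\ee')(\vv)&=0,&&\vv\in\mathsf V,
\end{aligned}\right.
\end{equation}
with derivatives at $\vv$ pointing into the edges. Throughout, $f\in L^2(\G)$, and $c$ and $p$ are positive functions with $c,p,1/c,1/p\in L^\infty(\G)$.

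Arioli and Benzi \cite{AB} analysed linear finite elements on metric graphs and tested diagonal and polynomial preconditioners for the Schur complement on the vertices. Kov\'acs and V\'aghy \cite{KV} adapted the Neumann-Neumann method \cite{BGLV,TW} to \eqref{eq:pde}. Their main theorem states that, for Lipschitz $c$ and a fixed graph and decomposition, it converges at a geometric rate independent of the mesh size. The constants in their proof come from embeddings and norm equivalences on the subgraphs and are not quantified. The bound also contains the spectral radius of the adjacency matrix of the decomposition, which is unbounded on the scale-free graphs of their experiments. The method has since been used for sampling random fields \cite{KMS} and with neural network solvers \cite{LVK}.

Rates independent of the number of subdomains are known in other settings. For one-level methods, including Neumann-Neumann, they were proved for chains of subdomains of fixed size in \cite{CCGV}. The two-level method of \cite{GHM} treats spatial networks under homogeneity and connectivity assumptions. Balancing methods \cite{Mandel} with spectral coarse spaces \cite{SR,Spillane} apply to general matrices, with a bound that depends on the connectivity of the decomposition. We know of no earlier sharp rate for general metric graphs.

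We keep the Dirichlet and Neumann problems of \cite{KV} and change only the diagonal weights. If $S$ is the Schur complement and $B$ the preconditioner, we prove that the condition number and the conjugate gradient iterates satisfy
\begin{equation}\label{eq:intro}
\kappa(BS)\le\coth^2\sigma,\qquad
\|u_h-u^k\|_a\le\frac{\|u_h-u^0\|_a}{\cosh(2k\sigma)}
\end{equation}
on every graph and for every decomposition (Theorem \ref{thm:main}). For the continuous problem, $\sigma$ is the least value of $\int\sqrt{p/c}$ along a path between two interface vertices. The same value serves for linear elements if $c$ and $p$ are constant on each element and the mesh is \emph{resolved}. This means that $h_K^2\bar p_K\le4\bar c_K$ on each element $K$, where bars denote means. For arbitrary coefficients and meshes we give a smaller explicit value, which is still independent of the mesh. Both bounds in \eqref{eq:intro} are attained on cycles, where no one-level method does better (Theorem \ref{thm:lower}).

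The weights matter. The counting weights of \cite{KV} admit no such bound for general decompositions, although we prove a graph-independent bound for them when the subgraphs are single edges (Proposition \ref{prop:count}). The deterioration of \eqref{eq:intro} for small $p$ can only be avoided by leaving the one-level class. For the continuous problem and for linear elements on resolved meshes, we remove it with a coarse space (Theorem \ref{thm:two}).

The main new step is a sharp comparison of the Dirichlet and Neumann energies of a ball with arbitrary branching (Lemma \ref{lem:ball}). We combine it with three classical ideas: the matrix Kantorovich inequality \cite{MO}, the image parameters of two-port networks \cite[Chapter 8]{Pozar}, and Agmon's metric and cut-off identity \cite{Agmon}, which were brought to quantum graphs in \cite{HM}.

Section 2 sets up the discretization and proves an abstract eigenvalue bound. In Section 3 we assign a length to each element, construct the weights and prove the convergence theorems. Section 4 contains exactly solvable examples, which establish optimality, and the comparison with counting weights.

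\section{Preliminaries}
Inequalities between symmetric matrices are meant in the sense of quadratic forms. For a matrix with positive eigenvalues, $\kappa$ is the ratio of the largest to the smallest one. For $\ell>0$ let
\[
Q(\ell)=\frac1{\sinh\ell}\begin{bmatrix}\cosh\ell&-1\\-1&\cosh\ell\end{bmatrix}.
\]
Its eigenvalues are $\tanh(\ell/2)$ and $\coth(\ell/2)$. Solving $w''=w$ gives
\begin{equation}\label{eq:Q}
\xi^\top Q(\ell)\xi=\min\Big\{\int_0^\ell(w'^2+w^2):\ w\in H^1(0,\ell),\ (w(0),w(\ell))=\xi\Big\}.
\end{equation}
In particular, joining $Q(\ell_1)$ and $Q(\ell_2)$ in series and minimizing over the shared value gives $Q(\ell_1+\ell_2)$.

\subsection{Weak formulation and FEM}
Let $\mathcal V(\G)$ be the space of continuous functions on $\G$ that are $H^1$ on each edge, and put
\[
a(u,v)=\int_\G(cu'v'+puv),\qquad\|u\|_a^2=a(u,u).
\]
We divide the edges into finitely many intervals $K$ of arbitrary lengths $h_K$, called elements, and set $\hat h=\max_Kh_K$. The ends of the elements are called nodes. On each $K$ we choose a closed subspace $V_K\subset H^1(K)$ containing the affine functions, and we let
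\[
V_h=\{u\in\mathcal V(\G):u|_K\in V_K\text{ for all }K\}.
\]
The problem to be solved is to find $u_h\in V_h$ with
\begin{equation}\label{eq:weak}
a(u_h,v)=\int_\G fv,\qquad v\in V_h.
\end{equation}
Two cases are of main interest. In the \emph{continuous version} $V_K=H^1(K)$, and $u_h$ is the weak solution of \eqref{eq:pde}. For \emph{linear elements} $V_K$ consists of the affine functions. We write $\bar c_K$ and $\bar p_K$ for the means over $K$ and put
\[
\tau_K=h_K\sqrt{\bar p_K/\bar c_K}.
\]
Thus the mesh is resolved if $\tau_K\le2$ for all $K$.

\subsection{Schur complement systems}
We partition $\mathsf E$ into the edge sets of subgraphs $\G_1,\dots,\G_N$. The interface $\Gamma$ consists of the vertices lying in at least two subgraphs, and we assume $|\Gamma|\ge2$. Let $\Gamma_i$ be the part of $\Gamma$ in $\G_i$, let $R_i:\R^\Gamma\to\R^{\Gamma_i}$ be the restriction, and let $a_i$ be the contribution of $\G_i$ to $a$. The local and global Schur complements are the symmetric positive definite matrices given by
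\[
\xi^\top S_i\xi=\min\{a_i(u,u):u\in V_h|_{\G_i},\ u|_{\Gamma_i}=\xi\},\qquad S=\sum_{i=1}^NR_i^\top S_iR_i .
\]
The minimizer is the harmonic extension $\mathcal H_i\xi$. We write $s(u,v)=u^\top Sv$ and $\|u\|_S^2=s(u,u)$.

Eliminating the interior unknowns from \eqref{eq:weak} leaves a system $Su_\Gamma=g$ for the interface values of $u_h$. An approximation $u_\Gamma^k$ determines a function $u^k\in V_h$ through the Dirichlet problems on the subgraphs with load $f$. The difference $u_h-u^k$ is harmonic on each subgraph, so
\begin{equation}\label{eq:norms}
\|u_h-u^k\|_a=\|u_\Gamma-u_\Gamma^k\|_S .
\end{equation}

Given symmetric positive definite matrices $\Lambda_i$ on $\R^{\Gamma_i}$, we define
\begin{equation}\label{eq:B}
\Lambda=\sum_{i=1}^NR_i^\top\Lambda_iR_i,\qquad
B=\Lambda^{-1}\Big(\sum_{i=1}^NR_i^\top\Lambda_iS_i^{-1}\Lambda_iR_i\Big)\Lambda^{-1}.
\end{equation}
If $\Lambda_i$ is diagonal with entries $\Lambda_i(\vv)$, then $B$ is the usual Neumann-Neumann preconditioner with weights $\Lambda_i(\vv)/\sum_j\Lambda_j(\vv)$. The choice $\Lambda_i=I$ gives the counting weights of \cite{KV}. The Neumann-Neumann iteration is
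\begin{equation}\label{eq:iter}
u_\Gamma^{k+1}=u_\Gamma^k+\theta B(g-Su_\Gamma^k).
\end{equation}
A step of \eqref{eq:iter}, or of the conjugate gradient method preconditioned by $B$, costs one Dirichlet and one Neumann solve per subgraph.

\subsection{An abstract eigenvalue bound}
The following lemma takes the place of the additive Schwarz theory. Its lower bound is standard \cite{Mandel,TW}. Its upper bound adapts the usual proof of the matrix Kantorovich inequality \cite{MO}, and the optional coarse space is of the spectral type of \cite{SR}. Let
\[
F(q)=\frac{(1+q)^2}{4q},\qquad q\ge1.
\]

\begin{lemma}\label{lem:abstract}
Let $0<\alpha\le\beta$ and suppose that $S_i\le\beta\Lambda_i$ for all $i$. Let $Z_i$ be spanned by the eigenvectors of $S_iz=\vartheta\Lambda_iz$ with $\vartheta<\alpha$. Let $P_0$ be the $s$-orthogonal projection onto $V_0=\sum_i\Lambda^{-1}R_i^\top\Lambda_iZ_i$, and put
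\[
T=P_0+(I-P_0)BS(I-P_0).
\]
Then
\[
s(u,u)\le s(Tu,u)\le F(\beta/\alpha)\,s(u,u),\qquad u\in\R^\Gamma .
\]
In particular, if $\alpha\Lambda_i\le S_i\le\beta\Lambda_i$ for all $i$, then $T=BS$ and the spectrum of $BS$ lies in $[1,F(\beta/\alpha)]$.
\end{lemma}
\begin{proof}
The operator $T$ is $s$-symmetric and equals the identity on $V_0$, so we may assume that $P_0u=0$. Put $x=\Lambda^{-1}Su$ and $x_i=R_ix$. Then
\[
s(Tu,u)=\sum_ix_i^\top\Lambda_iS_i^{-1}\Lambda_ix_i .
\]
The lower bound follows from the Cauchy-Schwarz inequality:
\[
s(u,u)=u^\top\Lambda x=\sum_i(R_iu)^\top\Lambda_ix_i\le s(u,u)^{1/2}s(Tu,u)^{1/2}.
\]
For $z\in Z_i$ we have $z^\top\Lambda_ix_i=s(\Lambda^{-1}R_i^\top\Lambda_iz,u)=0$. Hence the expansion of $x_i$ in a $\Lambda_i$-orthonormal eigenbasis involves only eigenvalues $\vartheta\in[\alpha,\beta]$. These satisfy $\alpha\beta/\vartheta\le\alpha+\beta-\vartheta$, so
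\[
\alpha\beta\,x_i^\top\Lambda_iS_i^{-1}\Lambda_ix_i\le(\alpha+\beta)x_i^\top\Lambda_ix_i-x_i^\top S_ix_i .
\]
We sum over $i$ and use $\Lambda x=Su$ to obtain
\[
\alpha\beta\,s(Tu,u)\le(\alpha+\beta)s(x,u)-s(x,x)\le\tfrac14(\alpha+\beta)^2s(u,u).\qedhere
\]
\end{proof}

\section{Neumann-Neumann method}
By Lemma \ref{lem:abstract}, it is enough to approximate each $S_i$ by a diagonal matrix. We first identify the distance that governs this approximation.

\subsection{Element lengths}
For an element $K$ with ends $x_0,x_1$, define the positive definite matrix $A_K$ by
\[
\xi^\top A_K\xi=\min\Big\{\int_K(cu'^2+pu^2):u\in V_K,\ (u(x_0),u(x_1))=\xi\Big\},\qquad
A_K=\begin{bmatrix}\gamma_0&-b_K\\-b_K&\gamma_1\end{bmatrix}.
\]
Its \emph{length} $\sigma_K\in(0,\infty]$ is given by either of the equivalent formulas
\[
\cosh\sigma_K=\frac{\sqrt{\gamma_0\gamma_1}}{|b_K|},\qquad\sinh\sigma_K=\frac{\sqrt{\det A_K}}{|b_K|}.
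\]
In circuit theory this is the image attenuation of a two-port. If $b_K\ne0$, then
\begin{equation}\label{eq:factor}
A_K=\diag(t_{K,x_0},t_{K,x_1})\,Q(\sigma_K)\,\diag(t_{K,x_0},t_{K,x_1}),
\end{equation}
where $t_{K,x_0}=\sqrt{\gamma_0\tanh\sigma_K}$ and $t_{K,x_1}=\operatorname{sign}(b_K)\sqrt{\gamma_1\tanh\sigma_K}$.

\begin{lemma}\label{lem:length}
In the continuous version $\sigma_K\ge\int_K\sqrt{p/c}$. For linear elements the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\tau_K\le2$, then $0<b_K\le\bar c_K/h_K$ and $\sinh\sigma_K\ge\tau_K$.
\item If $\tau_K\le2$ and $c,p$ are constant on $K$, then $\sigma_K\ge\tau_K$ and
\[
A_K=\sqrt{cp\,(1+\tau_K^2/12)}\;Q(\sigma_K).
\]
\item In all cases $\sinh\sigma_K\ge\min\{\tau_K,\sqrt3\,\omega_K\}$, where $\omega_K=\essinf_Kp/\esssup_Kp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=[0,h]$. In the continuous version let $\phi$ and $\psi$ solve $(cu')'=pu$, with $(u,cu')(0)$ equal to $(1,0)$ and $(0,1)$ respectively. The functions $\phi,c\phi',\psi,c\psi'$ are Lipschitz and positive on $(0,h]$, and $\phi\,c\psi'-\psi\,c\phi'=1$. Writing the minimizer as a combination of $\phi$ and $\psi$ gives
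\[
A_K=\frac1{\psi(h)}\begin{bmatrix}\phi(h)&-1\\-1&(c\psi')(h)\end{bmatrix}.
\]
Thus $\sinh^2\sigma_K=y(h)$, where $y=\psi\,c\phi'$. Almost everywhere
\[
y'=c\phi'\psi'+p\phi\psi\ge2\sqrt{(p/c)\,y(1+y)},
\]
that is, $(\arsinh\sqrt y)'\ge\sqrt{p/c}$. Integration proves the first claim.

For linear elements put $\nu=\bar c_K/h$ and $M=(\int_Kp\phi_j\phi_l)_{j,l=0,1}$, where $\phi_0,\phi_1$ are the nodal basis functions. Then $A_K=\nu\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]+M$, and the entries of $M$ add up to $\int_Kp=\nu\tau_K^2$. Since $\phi_0\phi_1<1/4$ almost everywhere,
\[
\det A_K=\nu^2\tau_K^2+\det M,\qquad b_K=\nu-M_{01},\qquad0<M_{01}<\nu\tau_K^2/4 .
\]
Hence $\sinh\sigma_K\ge\tau_K$ whenever $|b_K|\le\nu$, and (i) follows. If $|b_K|>\nu$, then $|b_K|<M_{01}\le\frac h6\esssup_Kp$, while $\det M\ge\frac{h^2}{12}(\essinf_Kp)^2$. This gives (iii).

In case (ii) we have $\gamma_0=\gamma_1$, $b_K=\nu(1-\tau_K^2/6)>0$ and $\det A_K=cp(1+\tau_K^2/12)$. This gives the formula for $A_K$. As $(2j+1)!\ge6^j$, it also gives
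\[
\sinh\sigma_K\ge\frac{\tau_K}{1-\tau_K^2/6}=\sum_{j\ge0}\frac{\tau_K^{2j+1}}{6^j}\ge\sinh\tau_K .\qedhere
\]
\end{proof}

Taking minima over all paths $\mathsf P$ that join two distinct interface vertices, we define
\[
\sigma_h=\min_{\mathsf P}\sum_{K\subset\mathsf P}\sigma_K,\qquad
\sigma_*=\min_{\mathsf P}\int_{\mathsf P}\sqrt{p/c},\qquad
L=\min_{\mathsf P}\sum_{\ee\subset\mathsf P}\ell_\ee .
\]
We also put
\[
\mu=\essinf_\G\sqrt{p/c},\qquad\omega=\min_{\ee\in\mathsf E}\frac{\essinf_\ee p}{\esssup_\ee p}.
\]
The numbers $\sigma_*$, $L$, $\mu$ and $\omega$ do not depend on the mesh.

\begin{cor}\label{cor:sigma}
In the continuous version $\sigma_h\ge\sigma_*$. For linear elements we have
\begin{enumerate}[label=(\roman*)]
\item $\sinh\sigma_h\ge\mu L$ if the mesh is resolved;
\item $\sigma_h\ge\sigma_*$ if the mesh is resolved and $c,p$ are constant on each element;
\item $\sinh\sigma_h\ge\min\{\mu L,\sqrt3\,\omega\}$ on every mesh.
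\end{enumerate}
\end{cor}
\begin{proof}
Sum the bounds of Lemma \ref{lem:length} along a path. For (i) and (iii) use $\tau_K\ge\mu h_K$, $\omega_K\ge\omega$ and $\sinh(x+y)\ge\sinh x+\sinh y$ for $x,y\ge0$.
\end{proof}

\subsection{Harmonic functions on balls}
Finite element spaces are not invariant under multiplication by cut-off functions. We therefore use \eqref{eq:factor} to represent $S_i$ exactly in a space that is.

An element with $b_K=0$ is first replaced by two auxiliary elements. Each joins one end $x_j$ to a new node of its own and has the matrix $\gamma_j\left[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right]$, with $x_j$ listed first. Minimizing over the values at the new nodes returns $A_K=\diag(\gamma_0,\gamma_1)$. So $S_i$ and $\sigma_h$ are unchanged, and we may assume that all $\sigma_K$ are finite.

Let $\M_i$ be the metric graph whose vertices are the nodes of $\G_i$ and which has an edge of length $\sigma_K$ for each element $K$ of $\G_i$. Let $U$ be $\M_i$, or the set of points at distance less than some $r>0$ from a set of nodes. Removing the nodes from $U$ leaves finitely many open intervals. We denote by $W(U)$ the space of functions $w$ that are $H^1$ on these intervals and satisfy the following condition. For each node $x\in U$ there is a number $w[x]$ such that, along every incident element $K$, the limit of $w$ at $x$ is $t_{K,x}w[x]$. This is a Hilbert space with the inner product
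\[
\En_U(w,z)=\int_U(w'z'+wz),
\]
and we abbreviate $\En_U(w)=\En_U(w,w)$. If $\varphi$ is Lipschitz on $\M_i$ and $w\in W(U)$, then $\varphi w\in W(U)$ and $(\varphi w)[x]=\varphi(x)w[x]$. Minimizing first within each element and using \eqref{eq:Q} and \eqref{eq:factor}, we get
\begin{equation}\label{eq:model}
\xi^\top S_i\xi=\min\{\En_{\M_i}(w):w\in W(\M_i),\ w[\vv]=\xi_\vv\text{ for }\vv\in\Gamma_i\}.
\end{equation}

On an interval of length $r$ with the value $1$ prescribed at one end, the least energy is $\tanh r$ if the other end is free and $\coth r$ if it is held at zero. The next lemma shows that neither branching nor the factors $t_{K,x}$ can increase this ratio.

\begin{lemma}\label{lem:ball}
Let $X$ be a nonempty set of nodes of $\M_i$, let $\xi\in\R^X$ and $r\in(0,\infty)$, and put $\rho=\dist(\cdot,X)$ and $U=\{\rho<r\}$. Let $\mathcal N$ be the minimum of $\En_U(w)$ over all $w\in W(U)$ with $w[x]=\xi_x$ for $x\in X$. Let $\mathcal D$ be the infimum over those $w$ that in addition have compact support in $U$. Then
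\[
\mathcal D\le\coth^2(r)\,\mathcal N .
\]
\end{lemma}
\begin{proof}
Let $u$ be the minimizer for $\mathcal N$. It satisfies $u''=u$ on each interval, so $u$ and $u'$ are bounded. On $U$ the function $\rho$ is piecewise linear, with finitely many pieces and slopes $\pm1$. Hence $\int_Uz=\int_0^r\sum_{\rho(x)=t}z(x)\,dt$ for integrable $z$. For almost every $t\in(0,r)$ put
\[
m(t)=\sum_{\rho=t}u^2,\qquad n(t)=\sum_{\rho=t}u'^2,\qquad j(t)=-\sum_{\rho=t}uu'\rho'.
\]
These functions are bounded. Let $E(t)=\int_t^r(m+n)$, so that $E(0)=\mathcal N$.

If $\varphi$ is Lipschitz on $[0,r]$ and $\varphi(0)=0$, then $\varphi(\rho)u$ is an admissible variation. Therefore
\begin{equation}\label{eq:euler}
0=\En_U(u,\varphi(\rho)u)=\int_0^r\big(\varphi\,(m+n)-\varphi'j\big)=\int_0^r\varphi'\,(E-j).
\end{equation}
Since $\varphi'$ is an arbitrary bounded function, $E=j$ almost everywhere. The Cauchy-Schwarz inequality now yields
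\begin{equation}\label{eq:CS}
E^2\le mn\qquad\text{a.e. in }(0,r).
\end{equation}

Next let $\chi$ be Lipschitz on $[0,r]$, with $\chi(0)=1$ and $\chi=0$ near $r$. We apply the identity $((\zeta u)')^2=u'(\zeta^2u)'+\zeta'^2u^2$ with $\zeta=\chi(\rho)$, and then \eqref{eq:euler} with $\varphi=\chi^2-1$. This gives
\begin{equation}\label{eq:cut}
\mathcal D\le\En_U(\chi(\rho)u)=\mathcal N+\int_0^rm\chi'^2 .
\end{equation}

Fix $r_0\in(0,r)$. If $E(r_0)=0$, then $m=0$ almost everywhere in $(r_0,r)$. Taking $\chi=1$ on $[0,r_0]$ gives $\mathcal D\le\mathcal N$, and we are done. Otherwise \eqref{eq:CS} shows that $1/m$ is essentially bounded on $(0,r_0)$. The functions
\[
\psi(t)=\int_t^{r_0}\frac1m,\qquad y=E\psi
\]
are then Lipschitz on $[0,r_0]$ and positive on $[0,r_0)$. By \eqref{eq:CS} and the inequality of arithmetic and geometric means,
\[
-y'=(m+n)\psi+\frac Em\ge m\psi+\frac{E^2\psi+E}m\ge2\sqrt{y(1+y)}.
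\]
Thus $(\arsinh\sqrt y)'\le-1$. As $y(r_0)=0$, we obtain $\mathcal N\psi(0)=y(0)\ge\sinh^2r_0$. In \eqref{eq:cut} we now choose $\chi=\psi/\psi(0)$ on $[0,r_0]$ and $\chi=0$ on $[r_0,r]$. Then
\[
\mathcal D\le\mathcal N+\frac1{\psi(0)}\le\mathcal N\Big(1+\frac1{\sinh^2r_0}\Big)=\coth^2(r_0)\,\mathcal N .
\]
Letting $r_0\to r$ completes the proof.
\end{proof}

We can now define the weights. Fix a finite $\sigma$ with $0<\sigma\le\sigma_h$. For $\vv\in\Gamma_i$ let $U_\vv$ be the open ball in $\M_i$ with centre $\vv$ and radius $\sigma/2$. Let $\Lambda_i$ be the diagonal matrix with the positive entries
\begin{equation}\label{eq:weights}
\Lambda_i(\vv)=\min\{\En_{U_\vv}(w):w\in W(U_\vv),\ w[\vv]=1\}.
\end{equation}

\begin{prop}\label{prop:local}
The matrices defined by \eqref{eq:weights} satisfy $\Lambda_i\le S_i\le\coth^2(\sigma/2)\Lambda_i$.
\end{prop}
\begin{proof}
The balls $U_\vv$, $\vv\in\Gamma_i$, are disjoint because $\sigma\le\sigma_h$. If $w$ is the minimizer in \eqref{eq:model}, then
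\[
\xi^\top S_i\xi\ge\sum_{\vv\in\Gamma_i}\En_{U_\vv}(w)\ge\sum_{\vv\in\Gamma_i}\Lambda_i(\vv)\xi_\vv^2 .
\]
Conversely, let $w_\vv\in W(U_\vv)$ have compact support and $w_\vv[\vv]=1$, and extend it by zero. The function $\sum_\vv\xi_\vv w_\vv$ is admissible in \eqref{eq:model} and has the energy $\sum_\vv\xi_\vv^2\En_{U_\vv}(w_\vv)$. We take the infimum over each $w_\vv$ and apply Lemma \ref{lem:ball} with $X=\{\vv\}$.
\end{proof}

Summing over the subgraphs gives a bound for the diagonally scaled Schur complement. The bound for the unscaled matrix in \cite{KV} grows with the number of subgraphs meeting at a vertex.

\begin{cor}
With the weights \eqref{eq:weights} we have $\kappa(\Lambda^{-1}S)\le\coth^2(\sigma/2)$.
\end{cor}

\begin{rem}
The weights are computed locally. Let $\rho=\dist(\cdot,\vv)$ in $\M_i$, and assemble a matrix $C$ on the nodes in $U_\vv$ as follows. An element contained in $U_\vv$ contributes $A_K$. Any other element contributes $t_{K,x}^2\tanh(\sigma/2-\rho(x))$ to the diagonal at each of its ends $x\in U_\vv$. Then $\Lambda_i(\vv)=1/(C^{-1})_{\vv\vv}$. As the balls are disjoint, all of $\Lambda_i$ is obtained from one shortest path search and one sparse block diagonal solve on $\G_i$. For example, in the continuous version with edgewise constant coefficients and $\ell_\ee\sqrt{p_\ee/c_\ee}\ge\sigma/2$ for all $\ee$,
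\[
\Lambda_i(\vv)=\tanh(\sigma/2)\sum_{\ee\subset\G_i,\ \ee\ni\vv}\sqrt{c_\ee p_\ee}.
\]
\end{rem}

\subsection{One-level iteration}
Combining these results gives the main theorem.

\begin{thm}\label{thm:main}
Let the graph, the coefficients, the space $V_h$ and the decomposition be as in Sections 1 and 2. Let $\sigma\in(0,\sigma_h]$ be finite, and let $B$ be given by \eqref{eq:B} and \eqref{eq:weights}. Then the spectrum of $BS$ lies in $[1,\coth^2\sigma]$. The iteration \eqref{eq:iter} with $\theta=2/(1+\coth^2\sigma)$ satisfies
\[
\|u_h-u^k\|_a\le\frac{\|u_h-u^0\|_a}{\cosh^k(2\sigma)},
\]
and the preconditioned conjugate gradient method satisfies
\begin{equation}\label{eq:pcg}
\|u_h-u^k\|_a\le\frac{\|u_h-u^0\|_a}{\cosh(2k\sigma)}.
\end{equation}
The following choices of $\sigma$, which do not depend on the mesh, are admissible.
\begin{enumerate}[label=(\alph*)]
\item $\sigma=\sigma_*$ in the continuous version, and for linear elements on a resolved mesh if $c$ and $p$ are constant on each element.
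\item $\sigma=\arsinh(\mu L)$ for linear elements on a resolved mesh. This gives
\[
\kappa(BS)\le1+\frac1{\mu^2L^2}.
\]
\item $\sigma=\arsinh\min\{\mu L,\sqrt3\,\omega\}$ for linear elements on any mesh. This gives
\[
\kappa(BS)\le1+\max\Big\{\frac1{\mu^2L^2},\frac1{3\omega^2}\Big\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Proposition \ref{prop:local}, Lemma \ref{lem:abstract} applies with $\alpha=1$ and $\beta=\coth^2(\sigma/2)$. We have
\[
F(\beta)=\tfrac14\big(\tanh(\sigma/2)+\coth(\sigma/2)\big)^2=\coth^2\sigma,\qquad
\frac{\coth^2\sigma+1}{\coth^2\sigma-1}=\cosh(2\sigma).
\]
The first identity locates the spectrum. By the second, the $s$-symmetric operator $I-\theta BS$ has norm at most $1/\cosh(2\sigma)$. Let $C_k$ be the Chebyshev polynomial of degree $k$. The standard bound for conjugate gradients gives the factor $1/C_k(\cosh(2\sigma))=1/\cosh(2k\sigma)$. The error estimates now follow from \eqref{eq:norms}, and (a)--(c) from Corollary \ref{cor:sigma}.
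\end{proof}

\begin{rem}
Short edges inside a subgraph do no harm, since only distances between interface vertices enter. Nearby interface vertices can be handled by block weights. Suppose that $\Gamma$ is partitioned into clusters, and that $\sum_K\sigma_K\ge\sigma$ along all paths between different clusters. In Lemma \ref{lem:ball} take for $X$ the part of a cluster in $\Gamma_i$, and $r=\sigma/2$. Then $\mathcal N$ is a positive definite quadratic form in $\xi$, which we use as a diagonal block of $\Lambda_i$. The sets $U$ of different clusters are disjoint, so the proof of Proposition \ref{prop:local} applies. The bound $\coth^2\sigma$ and both error estimates therefore persist. Applying $\Lambda^{-1}$ now requires one solve per cluster.
\end{rem}

\subsection{Balancing iteration}
Theorem \ref{thm:main} deteriorates as $p\to0$. We now show that a coarse space replaces $\mu^2$ in case (b) by any chosen threshold $\lambda$. Let $\bar c=c$ in the continuous version, and $\bar c|_K=\bar c_K$ for linear elements. Let $n_i(\lambda)$ be the number of eigenvalues below $\lambda$, with multiplicity, of the Neumann problem on $\G_i$ with the Rayleigh quotient
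\[
\frac{\int_{\G_i}(\bar cu'^2+pu^2)}{\int_{\G_i}\bar cu^2},\qquad u\in\mathcal V(\G_i).
\]
It is at most the corresponding number for $p=0$.

\begin{thm}\label{thm:two}
Consider the continuous version, or linear elements on a resolved mesh. Let $\lambda>0$, and let $T$ be the operator of Lemma \ref{lem:abstract} with the diagonal weights \eqref{eq:cap} below, $\beta=1$ and $1/\alpha=1+4/(\lambda L^2)$. Then
\[
\kappa(T)\le1+\frac1{\lambda L^2},\qquad\dim V_0\le\sum_{i=1}^Nn_i(\lambda).
\]
In particular, suppose that each $\G_i$ is connected with total length at most $H$, and that $c$ is constant on each $\G_i$. Then $\lambda=\pi^2/H^2$ gives $\dim V_0\le N$ and $\kappa(T)\le1+H^2/(\pi L)^2$, whatever $p$ and the jumps of $c$ are.
\end{thm}
\begin{proof}
In the continuous version put $\tilde a_i=a_i$ and $\tilde c=c$. For linear elements put $\tilde c|_K=b_Kh_K$ and
\[
\tilde a_i(u,v)=\int_{\G_i}\tilde cu'v'+\sum_xu(x)v(x)\int_{\G_i}p\phi_x,\qquad u,v\in\mathcal V(\G_i),
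\]
where $x$ runs over the nodes of $\G_i$ and $\phi_x$ is the hat function at $x$. Lemma \ref{lem:length}(i) gives $0<\tilde c\le\bar c$. The forms $\tilde a_i$ and $a_i$ have the same element matrices, so they agree on piecewise linear functions. Moreover, nodal interpolation does not increase $\tilde a_i(u,u)$. In both cases, therefore, $\mathcal H_i\xi$ minimizes $\tilde a_i$ among all functions in $\mathcal V(\G_i)$ with interface values $\xi$, and the minimum is $\xi^\top S_i\xi$.

With $\dist$ denoting the ordinary path distance in $\G_i$, we define
\begin{equation}\label{eq:cap}
\Lambda_i(\vv)=\min\{\tilde a_i(w,w):w\in\mathcal V(\G_i),\ w(\vv)=1,\ w=0\text{ where }\dist(\cdot,\vv)\ge L/2\}.
\end{equation}
The open balls of radius $L/2$ about the points of $\Gamma_i$ are disjoint. Superposing the minimizers thus gives $S_i\le\Lambda_i$. With $q=1/\alpha$, Lemma \ref{lem:abstract} yields
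\[
\kappa(T)\le F(q)=1+\frac{(q-1)^2}{4q}\le1+\frac{q-1}4=1+\frac1{\lambda L^2}.
\]

To bound the dimension, let $0\ne\xi\in Z_i$, $u=\mathcal H_i\xi$ and $\chi=\max\{0,1-2\dist(\cdot,\Gamma_i)/L\}$. We apply \eqref{eq:cap} to $\chi u$ on each ball. Since $(\chi^2-1)u$ vanishes on $\Gamma_i$, we have $\tilde a_i(u,\chi^2u)=\xi^\top S_i\xi$, and so
\[
q\,\xi^\top S_i\xi<\xi^\top\Lambda_i\xi\le\tilde a_i(\chi u,\chi u)
=\tilde a_i(u,\chi^2u)+\int_{\G_i}\tilde c\chi'^2u^2
\le\xi^\top S_i\xi+\frac4{L^2}\int_{\G_i}\bar cu^2 .
\]
Hence $\int_{\G_i}(\bar cu'^2+pu^2)=\xi^\top S_i\xi<\lambda\int_{\G_i}\bar cu^2$. The min-max principle gives $\dim Z_i\le n_i(\lambda)$.

Finally, on a connected metric graph of total length at most $H$, the second eigenvalue of $-u''$ with standard vertex conditions is at least $\pi^2/H^2$ \cite{Nicaise,Friedlander}. So $n_i(\pi^2/H^2)\le1$ under the last hypotheses of the theorem.
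\end{proof}

\section{Examples}
The examples in this section are treated analytically. The first family shows that Theorem \ref{thm:main} is optimal in the worst case. The others concern the counting weights.

\subsection{Cycles and geodesic paths}
Call two interface vertices neighbours if they lie in a common subgraph. We call a method for $Su_\Gamma=g$ \emph{$k$-step local} if its output vanishes at each interface vertex that cannot be reached from the support of $g$ in at most $2k-1$ moves between neighbours. This covers $k$ steps of the Richardson, conjugate gradient or GMRES method, started from zero, with any one-level preconditioner $\sum_iR_i^\top B_iR_i$. The matrices $B_i$ may vary between steps, and they and the step sizes may depend on all the data. Support arguments of this kind are familiar from complexity bounds in optimization \cite[Section 2.1]{Nesterov}.

\begin{thm}\label{thm:lower}
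Let $k\ge1$ and decompose $\G$ into its edges.
\begin{enumerate}[label=(\roman*)]
\item Let $\G$ be a cycle of $4k$ equal edges with $c=p=1$. Consider the continuous version, or linear elements of equal size on a resolved mesh, and let $\sigma=\sigma_h$. There is a load $f$ with $u_\Gamma\neq0$ such that the output $\tilde u$ of every $k$-step local method satisfies
\[
\|u_\Gamma-\tilde u\|_S\ge\frac{\|u_\Gamma\|_S}{\cosh(2k\sigma)}.
\]
Every symmetric positive definite $B'=\sum_iR_i^\top B_iR_i$ has $\kappa(B'S)\ge\coth^2\sigma$.
\item Let $\G$ be any graph with two interface vertices at combinatorial distance $2k$, and consider the continuous version. For all $\sigma>0$ and $\eta\in(0,1)$ there are edgewise constant coefficients with $\sigma_*=\sigma$, and a load with $u_\Gamma\ne0$, such that every $k$-step local method has $\|u_\Gamma-\tilde u\|_S\ge\eta\|u_\Gamma\|_S/\cosh(2k\sigma)$.
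\end{enumerate}
\end{thm}
\begin{proof}
Choose $\vv,\ww\in\Gamma$ at combinatorial distance $2k$, and let $g$ be the unit vector at $\vv$. This $g$ comes from some $f\in L^2(\G)$, because the entries of $g$ are the integrals of $f$ against linearly independent piecewise harmonic functions.

Put $Y=S^{-1}$, so that $\|u_\Gamma\|_S^2=Y_{\vv\vv}$. Since $\tilde u_\ww=0$, the error has the value $Y_{\ww\vv}$ at $\ww$. Every $x\in\R^\Gamma$ satisfies $x_\ww^2\le Y_{\ww\ww}\|x\|_S^2$, and hence
\begin{equation}\label{eq:corr}
\frac{\|u_\Gamma-\tilde u\|_S}{\|u_\Gamma\|_S}\ge\frac{|Y_{\vv\ww}|}{\sqrt{Y_{\vv\vv}Y_{\ww\ww}}}.
\end{equation}
The submatrix of $Y$ on $\{\vv,\ww\}$ is the inverse of the Schur complement $\hat S$ of $S$ onto these two vertices. If $\hat S$ is a multiple of $Q(2k\sigma)$, the right side of \eqref{eq:corr} equals $1/\cosh(2k\sigma)$.

In case (i), by \eqref{eq:Q} and Lemma \ref{lem:length}(ii), all edges have the matrix $zQ(\sigma)$ with the same $z>0$. Thus $\hat S=2zQ(2k\sigma)$. If $\kappa(B'S)$ were less than $\coth^2\sigma$, the Chebyshev bound for $k$ conjugate gradient steps would contradict the estimate just proved.

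In case (ii), choose the coefficients so that $\ell_\ee\sqrt{p_\ee/c_\ee}=\sigma$ on all edges, while $\sqrt{c_\ee p_\ee}$ equals $1$ on a path of $2k$ edges from $\vv$ to $\ww$ and $\varepsilon$ elsewhere. The edge $\ee$ has the matrix $\sqrt{c_\ee p_\ee}\,Q(\sigma)$. Dropping the edges off the path gives $\hat S\ge Q(2k\sigma)$. Extending the minimizer on the path by zero vertex values gives $\hat S\le Q(2k\sigma)+O(\varepsilon)I$. So the right side of \eqref{eq:corr} tends to $1/\cosh(2k\sigma)$ as $\varepsilon\to0$.
\end{proof}

Thus \eqref{eq:pcg} gives the exact minimax error of $k$-step local methods for each $k$, including the constant.

\subsection{Counting weights}
The experiments in \cite{KV} use the decomposition into edges, for which the counting weights are $1/d_\vv$. We now bound the condition number of that preconditioner, without any modification, independently of the graph.

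\begin{prop}\label{prop:count}
Suppose that $0<c_0\le c\le c_1$, $0<p_0\le p\le p_1$ and $\ell_\ee\ge\ell>0$, and put $\mu_j=\sqrt{p_j/c_j}$. Decompose $\G$ into its edges, use linear elements with $\mu_1\hat h\le2$, and let $\Lambda_i=I$. Then $\kappa(BS)\le F(q)$, where
\[
q=\sqrt{\frac{c_1p_1}{c_0p_0}\Big(1+\frac{\mu_1^2\hat h^2}{12}\Big)}\;\coth\frac{\mu_0\ell}2\,\coth\frac{\mu_1\ell}2 .
\]
\end{prop}
\begin{proof}
Let $A_\ee$ be the Schur complement of the edge $\ee$ onto its two ends. Lowering the coefficients and enlarging the space to $H^1$ gives
\[
A_\ee\ge\sqrt{c_0p_0}\,Q(\mu_0\ell_\ee)\ge\sqrt{c_0p_0}\tanh(\mu_0\ell/2)\,I .
\]
For the upper bound we raise the coefficients to $c_1,p_1$ and put $z=\sqrt{c_1p_1(1+\mu_1^2\hat h^2/12)}$. By Lemma \ref{lem:length}(ii), each element matrix is then at most $zQ(\sigma_K)$ with $\sigma_K\ge\mu_1h_K$. Hence
\[
A_\ee\le zQ\Big(\sum_{K\subset\ee}\sigma_K\Big)\le z\coth(\mu_1\ell/2)\,I .
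\]
The matrix $S_i$ is $A_\ee$ or, if one end has degree one, a Schur complement of $A_\ee$. It satisfies the same two bounds, so Lemma \ref{lem:abstract} applies.
\end{proof}

For constant coefficients the bound tends to the optimal value $\coth^2(\mu\ell)$ as $\hat h\to0$. The proposition applies in particular to the Dorogovtsev-Goltsev-Mendes and Barab\'asi-Albert graphs tested in \cite{KV}. Under its hypotheses the condition number stays bounded as these graphs and their maximal degrees grow.

For general decompositions the counting weights fail. Consider the continuous version with $c=p=1$ and unit edges. Let $\G_1$ be an edge joining $\vv$ and $\ww$, let $\G_2$ consist of $d$ pendant edges at $\vv$, and let $\G_3$ be one pendant edge at $\ww$. With $t=\tanh1$ and $\Lambda_i=I$ we get
\[
S=Q(1)+\diag(dt,t),\qquad B=\tfrac14\big(Q(1)^{-1}+\diag(1/(dt),1/t)\big).
\]
Here $\kappa(B)$ is bounded in $d$, whereas $\kappa(S)\ge S_{\vv\vv}/S_{\ww\ww}$, which grows linearly in $d$. So $\kappa(BS)\ge\kappa(S)/\kappa(B)$ is unbounded, although there are three subgraphs and only two meet at each interface vertex. With the weights \eqref{eq:weights}, Theorem \ref{thm:main} gives $\kappa(BS)\le\coth^2 1<1.73$ for every $d$.

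\end{document}
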